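# MINIMAX RISK OF R-STAGE STRATEGIES FOR THE MULTI-ARMED BANDIT: A SHORT PROOF AND A CORRECTED CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kolnogorov and Melnikova stated exact asymptotics for the minimax risk, the learning stages and the thresholds of r-stage strategies in the Bernoulli bandit with K alternatives. We determine these quantities by a short and complete argument, which needs only the central limit theorem and the inequalities of Chebyshev and Hoeffding. For K = 2 it proves their theorem as stated. For K ≥ 3 it shows that the theorem as stated is false: all orders of growth are right and the stated loss is attained, but this loss is not minimal. The correct constants are found for all K and r.

**Keywords:** multi-armed bandit, batched bandit, minimax risk, successive elimination, change of measure

## 1. INTRODUCTION

Suppose that $T$ units, such as data packages or patients, are to be processed, and that $K\ge2$ alternative methods are available. Alternative $\ell$ succeeds with an unknown probability $p_\ell$, independently from unit to unit. One wants as many successes as possible, but the units are handled in only $r$ groups, and results are inspected between groups.

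For two groups the minimax loss has order $T^{2/3}$; see (Somerville, 1954) and (Maurice, 1957) for normal incomes and (Kolnogorov, 2000) for the two-armed Bernoulli case. General $r$ was treated in (Kolnogorov and Melnikova, 2007), cited below as KM. Its main result, Theorem 2.2, states the exact asymptotics of the risk and of the optimal strategy, and is accompanied by a scheme of proof.

Later work concerns wider classes of strategies and is less precise. For $K=2$, (Perchet et al., 2016) obtain an upper bound of the same order as in KM, and a lower bound without the logarithmic factor. For all $K$, (Gao et al., 2019) find the risk up to logarithmic factors. We know of no other derivation of the exact asymptotics for $r\ge3$.

We study the class of strategies of KM. A strategy $\pi$ consists of positive integers $\tau_1,\dots,\tau_{r-1}$ with $K\sum_i\tau_i\le T$ and positive thresholds $\Delta_1,\dots,\Delta_{r-2}$. It starts from $\mathcal I_1=\{1,\dots,K\}$.

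**Learning Stages:** At stage $i\le r-1$, each $\ell\in\mathcal I_i$ is used $\tau_i$ times and yields $X_i(\ell)$ successes. For $i\le r-2$, the set $\mathcal I_{i+1}$ is obtained by rejecting every $\ell$ with
$$X_i(\ell)\le\max_{j\in\mathcal I_i}X_i(j)-\Delta_i .$$

**Final Stage:** All remaining units receive an alternative maximizing $X_{r-1}$ on $\mathcal I_{r-1}$. Ties are resolved in any way.

In KM the final stage begins as soon as a single alternative is left, which gives the same sequence of choices.

Section 2 states the results and compares them with those of KM. Section 3 proves them, using no lemma of KM. Section 4 comments on the proof and on the size of the correction.

## 2. ASYMPTOTICS OF THE RISK, THE LEARNING STAGES AND THE THRESHOLDS

Fix $K\ge2$, $r\ge2$ and $0<W\le1/2$ (the number $\Delta W$ of KM). Let $\Theta$ consist of all $\theta=(p_1,\dots,p_K)\in[0,1]^K$ with $|p_\ell-p_j|\le W$. Call $m_\ell=\max_jp_j-p_\ell$ the *gap* of $\ell$. The loss $L_T(\pi,\theta)$ is the expected sum of the gaps of the $T$ choices, and the minimax risk is
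$$R_T(\Theta)=\inf_\pi\sup_\Theta L_T(\pi,\theta).$$
Strategies $\pi=\pi_T$ are *asymptotically optimal* if $\sup_\Theta L_T(\pi,\theta)\sim R_T(\Theta)$. All limits are taken as $T\to\infty$.

Let $Z_1,\dots,Z_k$ be independent standard normal variables. For $z\in[0,\infty)^k$ with $z_1=0$, let $\hat\ell$ maximize $Z_\ell-z_\ell$, and put
$$F_k(z)=\mathbf E\,z_{\hat\ell},\qquad C_k=\sup_zF_k(z),\qquad c_k=C_k/C_2 .$$
The $C_k$ are the constants of KM. In particular, $C_1=0$ and $C_2=\max_{z\ge0}z\Phi(-z/\sqrt2)\approx0.240$, where $\Phi$ is the standard normal distribution function. Since $z_{\hat\ell}\le\max_\ell Z_\ell-Z_1$, we have $C_k\le\mathbf E\max_\ell Z_\ell\le(2\ln k)^{1/2}$.

We also keep the reference scales of KM. Put $V=1/4$ and, for $1\le i\le r-1$,
$$\alpha_i=\frac{2^{r-1}-2^{r-i-1}}{2^r-1},\qquad \beta_i=2(1-\alpha_i-2\alpha_1),\qquad b_i=(\beta_i\ln T)^{1/2}.$$
These exponents satisfy
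$$2\alpha_1=2\alpha_{i+1}-\alpha_i=1-\alpha_{r-1},\qquad i=1,\dots,r-2, \tag{1}$$
so $\beta_i/2=1-2\alpha_{i+1}>0$ for $i\le r-2$. Let $a_1,\dots,a_{r-1}$ be the positive solution of
$$Wa_1^2=\frac{b_ia_{i+1}^2(2V)^{1/2}}{a_i}=\frac{C_2V^{1/2}}{a_{r-1}},\qquad i=1,\dots,r-2. \tag{2}$$
For $r=2$ the middle members of (1) and (2) are omitted. Each $a_i$ is a constant times a power of $\ln T$. Set
$$n_i=(a_iT^{\alpha_i})^2,\qquad N=Wn_1 .$$
Raising the $r$ members of (2) to the powers $1,2,\dots,2^{r-1}$ and multiplying them gives
$$N^{2^r-1}=W\,(C_2T/2)^{2^{r-1}}\prod_{i=1}^{r-2}(b_i^2/2)^{2^{i-1}} .$$
Thus $N$ is a constant times $T^{\alpha}(\ln T)^{\delta}$, where $\alpha=2^{r-1}/(2^r-1)$ and $\delta=(2^{r-2}-1)/(2^r-1)$.

In this notation, KM assert that $R_T(\Theta)\sim(K-1)N$, and that asymptotically optimal strategies have $\tau_i\sim n_i$ and $\Delta_i\sim b_i(2V\tau_i)^{1/2}$.

To state the correct result, put $\rho=1-2^{1-r}$ and
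$$G(s)=\max_{1\le k\le K}\bigl\{(K-k)s+c_ks^{-\rho}\bigr\},\qquad s>0. \tag{3}$$
As a function of $\ln s$, $G$ is strictly convex and tends to infinity in both directions. Hence it has a unique minimizer $s_*$.

**Theorem 2.1.** *For $s>0$ consider the conditions*
$$\tau_i\sim s^{\,2-2^{1-i}}n_i\quad(i\le r-1),\qquad \Delta_i\sim b_i(2V\tau_i)^{1/2}\quad(i\le r-2). \tag{4}$$

*(a) For every $s>0$ there are strategies satisfying (4) with $\sup_\Theta L_T(\pi,\theta)\sim G(s)N$.*

*(b) $R_T(\Theta)\sim G(s_*)N$.*

*(c) All asymptotically optimal strategies satisfy (4) with $s=s_*$.*

**Theorem 2.2.** *For all $K$ and $r$, $G(1)=K-1$. If $K=2$, then $s_*=1$. If $K\ge3$, then $s_*<1$ and $G(s_*)<K-1$.*

So the assertion of KM holds in full for $K=2$. For $K\ge3$, their stage lengths attain the loss $(K-1)N$, but shorter stages do better. The error lies in the passage from (20) to (21) in KM. There a maximum of the form $\max_i\{(K-2)f_1+f_i\}$ is minimized by equalizing the $f_i$, although the common term $(K-2)f_1$ also depends on the strategy.

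Table 1 illustrates the difference. It uses the values $C_3\approx0.372$ and $C_4\approx0.463$ from KM. The proofs use no numerical values.

Table 1. Optimal scale and risk constant

| $K$ | constant in KM | $s_*$, $r=2$ | $G(s_*)$, $r=2$ | $s_*$, $r=3$ | $G(s_*)$, $r=3$ |
|---|---|---|---|---|---|
| 2 | 1 | 1 | 1 | 1 | 1 |
| 3 | 2 | 0.67 | 1.89 | 0.85 | 1.98 |
| 4 | 3 | 0.67 | 2.56 | 0.71 | 2.71 |

Allowing a zero threshold, after which only the leader is kept, would change nothing. Such a strategy has fewer than $r$ stages, so by Theorem 2.1 its maximal loss has a larger order.

The idea of the proof is as follows. An alternative can be expensive during learning or at the final stage, but not at both. In (3), the $K-k$ distant alternatives cost $sN$ each during learning, and the $k$ nearly best ones cost $c_ks^{-\rho}N$ together at the end. Conversely, a good strategy must reject the best alternative very rarely. A change of measure then shows that each stage almost always misses gaps below a definite size, and this limits the length of the next stage.

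The constants $C_k$ and the use of parameters with gaps on several scales come from KM. The upper estimate follows the usual analysis of elimination, as in (Perchet et al., 2016) and (Gao et al., 2019), where a recursion like (12) also appears. Lemma 3.2 is the classical change of measure used, for example, in (Lai and Robbins, 1985).

## 3. PROOFS

### 3.1 Auxiliary estimates

We regard the $X_i(\ell)$ as independent binomial variables defined for all $i$ and $\ell$, whether or not they are observed. Put
$$Y_i(\ell)=X_i(\ell)/\tau_i,\qquad d_0=g_0=W,$$
$$d_i=\Delta_i/\tau_i,\qquad g_i=b_i(2n_i)^{-1/2}\qquad(1\le i\le r-2).$$
By (1) and (2),
$$g_{i-1}n_i=N\quad(1\le i\le r-1),\qquad \frac{C_2T}{2n_{r-1}^{1/2}}=N. \tag{5}$$
Comparing powers of $T$ gives $n_i=o(n_{i+1})$, $n_{r-1}=o(T)$, $g_i=o(g_{i-1})$, $n_i^{-1/2}=o(g_{i-1})$ and $T^{1/2}=o(N)$.

Hoeffding's inequality (Hoeffding, 1963) states that a sum of $n$ independent variables, each confined to an interval of length one, exceeds its mean by at least $x\ge0$ with probability at most $e^{-2x^2/n}$. If alternative 1 is the best, it gives
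$$\mathbf P\bigl(Y_i(\ell)-Y_i(1)\ge t-m_\ell\bigr)\le e^{-\tau_it^2},\qquad t\ge0. \tag{6}$$

**Lemma 3.1.** *Let $X(1),\dots,X(k)$ be independent binomial variables with $\tau$ trials and success probabilities $p_1-m_\ell$, where $m_\ell\ge m_1=0$. Suppose that $\tau\to\infty$, $p_1\to w$ and $2\tau^{1/2}m_\ell\to z_\ell<\infty$. Let $\hat\ell$ maximize $X(\ell)$, with any rule for ties. Then $2\tau^{1/2}\mathbf E\,m_{\hat\ell}$ has a limit not exceeding $C_k$. If $w=1/2$, the limit is $F_k(z)$.*

*Proof.* Put $\sigma=2(w(1-w))^{1/2}\le1$ and $U_\ell=2\tau^{-1/2}(X(\ell)-\tau p_1)$. If $\sigma>0$, the central limit theorem shows that $(U_\ell)$ converges in law to $(\sigma Z_\ell-z_\ell)$. This vector almost surely has no ties, so the limit is $\sigma F_k(z/\sigma)$. If $\sigma=0$, then $U_\ell\to-z_\ell$ in probability. An index with $z_\ell>0$ is then chosen with probability $o(1)$, and the limit is $0$. ■

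**Lemma 3.2.** *Let $\mathbf P$ and $\mathbf Q$ be the laws of a pair of independent Bernoulli samples, each of size $\tau\ge1$, with success probabilities $(p_1,p_2)$ and $(q_1,q_2)$ respectively. Suppose that all four probabilities tend to $1/2$, and put*
$$D=2\tau\{(p_1-q_1)^2+(p_2-q_2)^2\}.$$
*If $h=h(T)>0$ and $\limsup D/h<1$, then for every event $E$*
$$\mathbf P(E)\le e^h\mathbf Q(E)+O(D/h^2).$$

*Proof.* Let $\Lambda=\ln(d\mathbf P/d\mathbf Q)$. An observation with probabilities $p$ and $q$ contributes to $\Lambda$ a term of size $O(|p-q|)$, whose $\mathbf P$-mean is
$$p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}=(2+o(1))(p-q)^2$$
by Taylor's formula. So under $\mathbf P$ the sum $\Lambda$ has mean $(1+o(1))D$ and variance $O(D)$. Now apply Chebyshev's inequality to the last term of $\mathbf P(E)\le e^h\mathbf Q(E)+\mathbf P(\Lambda>h)$. ■

### 3.2 Upper estimate of the minimax risk

Fix $s>0$ and define a strategy by
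$$\tau_i=\lceil s^{\,2-2^{1-i}}n_i\rceil\quad(i\le r-1),\qquad e^{-\tau_id_i^2}=\frac{\tau_{i+1}}{T\ln T}\quad(1\le i\le r-2).$$
Then $\tau_id_i^2\sim(1-2\alpha_{i+1})\ln T=b_i^2/2$, so (4) holds. By (5),
$$d_{i-1}\tau_i\sim sN\quad(1\le i\le r-1),\qquad \frac{C_2T}{2\tau_{r-1}^{1/2}}\sim s^{-\rho}N. \tag{7}$$
We claim that
$$\sup_\Theta L_T(\pi,\theta)\le(G(s)+o(1))N. \tag{8}$$

Take any sequence of parameters, numbered so that alternative 1 is the best. It suffices to treat subsequences along which $p_1$ converges and $2\tau_{r-1}^{1/2}m_\ell\to z_\ell\in[0,\infty]$ for all $\ell$. Call $\ell$ *near* if $z_\ell<\infty$ and *far* otherwise. Let $k\ge1$ be the number of near alternatives. We split the loss into three parts.

*Loss after alternative 1 is rejected at a stage $i\le r-2$.* By (6), this rejection has probability at most $Ke^{-\tau_id_i^2}$. When it happens, every survivor $\ell$ has $Y_i(\ell)\ge Y_i(1)$. Treating gaps at most $d_i$ and gaps above $d_i$ separately, we bound this part of the loss by
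$$T\Bigl(Kd_ie^{-\tau_id_i^2}+\sum_{\ell:\,m_\ell>d_i}m_\ell e^{-\tau_im_\ell^2}\Bigr)\le2KTd_ie^{-\tau_id_i^2}=\frac{2Kd_i\tau_{i+1}}{\ln T}=o(N).$$
Here we used that $me^{-\tau_im^2}$ decreases for $m\ge d_i$ once $2\tau_id_i^2\ge1$.

*Loss at learning stages where alternative 1 is present.* Near alternatives cost $O(\tau_{r-1}^{1/2})=o(N)$. Fix $\varepsilon>0$ and consider a far alternative $\ell$ with gap $m$. Let $j\in\{1,\dots,r-1\}$ be the largest index with $m\le(1+\varepsilon)d_{j-1}$. At the first $j$ stages, $\ell$ costs at most
$$m(\tau_1+\dots+\tau_j)\le(1+\varepsilon+o(1))sN.$$
For $j\le i\le r-2$ we have $m>(1+\varepsilon)d_i$, and $\ell$ reaches stage $i+1$ together with 1 only if $Y_i(\ell)-Y_i(1)>-d_i$. By (6), its expected cost there is at most
$$\tau_{i+1}me^{-\tau_i(m-d_i)^2}\le\frac{\tau_{i+1}m}{\tau_i(m-d_i)^2}\le\frac{1+\varepsilon}{\varepsilon^2}\cdot\frac{d_i\tau_{i+1}}{\tau_id_i^2}=o(N).$$

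*Loss at the final stage when $1\in\mathcal I_{r-1}$.* By (6) and (7), a far alternative with gap $m$ costs at most
$$Tme^{-\tau_{r-1}m^2}=o(T\tau_{r-1}^{-1/2})=o(N).$$
A near alternative is chosen only if it leads among the near members of $\mathcal I_{r-1}$. Condition on the first $r-2$ stages, which are independent of the $X_{r-1}(\ell)$. If there are $j\le k$ near members, Lemma 3.1 and (7) bound their total cost by $(c_js^{-\rho}+o(1))N$.

Adding the three parts, we get
$$\frac{L_T(\pi,\theta)}N\le(1+\varepsilon)(K-k)s+\max_{j\le k}c_js^{-\rho}+o(1)\le(1+\varepsilon)G(s)+o(1),$$
because $K-k\le K-j$ for $j\le k$. As $\varepsilon$ is arbitrary, (8) follows.

### 3.3 Lower estimate of the minimax risk

Consider arbitrary strategies, along a sequence of values of $T$, such that
$$\sup_\Theta L_T(\pi,\theta)/N\to M<\infty .$$
Passing to a subsequence, assume that all ratios $\tau_i/n_i$ and $d_i/g_i$ converge in $[0,\infty]$. Put $x_i=\lim\tau_i/n_i$, and define the events
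$$E_i=\{X_i(2)-X_i(1)\ge\Delta_i\}\quad(i\le r-2),\qquad E_{r-1}=\{X_{r-1}(2)>X_{r-1}(1)\}.$$

For $i\le r-2$, say that stage $i$ *misses* a number $y>0$ if $\mathbf P(E_i)\to0$ whenever $p_1\to1/2$ and $p_2\le p_1+yg_i$. Since $\mathbf P(E_i)$ increases with $p_2$, it suffices to check $p_2=p_1+yg_i$. Let $y_i\in[0,\infty]$ be the supremum of the missed numbers, or $0$ if there are none. Put $y_0=1$.

A union bound over rivals and stages, together with $g_j=o(g_{j-1})$, gives the following survival property for $1\le i\le r-1$.

**(S)** *Let $y_0,\dots,y_{i-1}>0$, $0<y<y_{i-1}$ and $\max_\ell p_\ell\to1/2$. Then an alternative with gap at most $yg_{i-1}$ belongs to $\mathcal I_i$ with probability $1-o(1)$.*

**Lemma 3.3.** *All $x_i$ and $y_i$ are positive and finite. For $1\le i\le r-2$,*
$$y_i=\lim d_i/g_i\ge x_i^{-1/2}.$$

*Proof.* We use induction on $i=1,\dots,r-1$. Suppose that $y_0,\dots,y_{i-1}>0$ and $x_1,\dots,x_{i-1}<\infty$.

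First take $p_1=1/2$ and give all other alternatives the gap $yg_{i-1}$, where $0<y<y_{i-1}$. By (S), stage $i$ costs at least $(1-o(1))yg_{i-1}\tau_i$. So (5) gives
$$M\ge yx_i\qquad(0<y<y_{i-1}). \tag{9}$$
Hence $x_i<\infty$, and the first $i$ stages use $o(T)$ units.

Next let $\mathbf Q$ correspond to $\theta=(w+m,w,\dots,w)$, where $w\to1/2$ and $m=An_i^{-1/2}$ with a constant $A>0$. By (S), all alternatives reach stage $i$ with probability $1-o(1)$. If the independent event $E_i$ also occurs, alternative 1 is never used again, which costs $(1-o(1))mT$. Therefore
$$\mathbf Q(E_i)\le(M+o(1))\frac{Nn_i^{1/2}}{AT}. \tag{10}$$

Let $i\le r-2$ and $A=1$. By the definition of $\beta_i$, (10) gives $\mathbf Q(E_i)\le T^{-\beta_i/2+o(1)}$. Take any $y>0$ and $\lambda$ with $x_iy^2<\lambda<1$. Apply Lemma 3.2 with
$$(p_1,p_2)=(w-yg_i/2,\ w+yg_i/2),\qquad h=\lambda(\beta_i/2)\ln T.$$
Since $b_i\to\infty$, we have $m=o(g_i)$, and so
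$$D\sim\tau_iy^2g_i^2=(x_iy^2+o(1))(\beta_i/2)\ln T.$$
The lemma yields
$$\mathbf P(E_i)\le T^{-(1-\lambda)\beta_i/2+o(1)}+O(1/\ln T)\to0 .$$
The sequence $w\to1/2$ was arbitrary, so stage $i$ misses $y$. Thus $y_i\ge x_i^{-1/2}>0$, where $0^{-1/2}=\infty$, and the induction continues.

Let $i=r-1$, and suppose that $x_{r-1}=0$. Apply Lemma 3.2 with $p_1=p_2=w=1/2$ and $h=1$. Then $D=2\tau_{r-1}m^2\to0$. Also $\mathbf P(E_{r-1})\ge1/4$, by symmetry and because a tie has probability at most $1/2$. By (10) and (5) we get $1/4\le eMC_2/(2A)$, which is false for large $A$. So $x_{r-1}>0$.

Now go backwards. If $x_{i+1}>0$, then $y_i<\infty$ by (9), and $x_i>0$ follows from $y_i\ge x_i^{-1/2}$.

Finally, for $i\le r-2$ the difference $Y_i(2)-Y_i(1)$ has variance $O(1/n_i)=o(g_i^2)$. By Chebyshev's inequality, stage $i$ misses every positive $y<\lim d_i/g_i$ and no $y>\lim d_i/g_i$. Hence $y_i=\lim d_i/g_i$. ■

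We now make the losses of learning and of the final stage occur together. Fix $1\le i\le r-1$, $1\le k\le K$, $0<y<y_{i-1}$, and $z\in[0,\infty)^k$ with $z_1=0$. Take
$$p_\ell=\frac12-\frac{z_\ell}{2\tau_{r-1}^{1/2}}\quad(\ell\le k),\qquad p_\ell=\frac12-yg_{i-1}\quad(\ell>k).$$
For large $T$ this parameter lies in $\Theta$. By (S) and (5), the last $K-k$ alternatives cost $((K-k)yx_i+o(1))N$ at stage $i$.

Also by (S), the first $k$ alternatives all reach stage $r-1$ with probability $1-o(1)$. On this event the final choice either leads among these $k$ or has a larger gap than all of them. Their gaps are $O(N/T)$, so the exceptional event affects the estimate by only $o(N)$. By Lemma 3.1 and (5), the final stage costs at least
$$\bigl(F_k(z)\,x_{r-1}^{-1/2}/C_2-o(1)\bigr)N .$$

Put $u=\max_iy_{i-1}x_i$ and define $v>0$ by $x_{r-1}=v^{2\rho}$. Adding the two costs and taking the supremum over $i,k,y,z$, we obtain
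$$M\ge\max_{1\le k\le K}\bigl\{(K-k)u+c_kv^{-\rho}\bigr\}. \tag{11}$$

### 3.4 Proofs of the theorems

*Proof of Theorem 2.1.* In the setting of Section 3.3, the definition of $u$ and Lemma 3.3 give
$$x_1\le u,\qquad x_{i+1}\le u/y_i\le ux_i^{1/2}\quad(1\le i\le r-2). \tag{12}$$
Hence $x_i\le u^{2-2^{1-i}}$. For $i=r-1$ this says that $v\le u$. Now (11) implies
$$M\ge\max\{G(u),G(v)\}\ge G(s_*). \tag{13}$$

Every sequence of strategies with maximal loss $O(N)$ has a subsequence to which Section 3.3 applies. For the strategies of Section 3.2 we have $v=s$, so (8) and (13) prove (a). Applied to arbitrary strategies, (13) gives $\liminf R_T(\Theta)/N\ge G(s_*)$. Together with (a) for $s=s_*$, this proves (b).

For asymptotically optimal strategies $M=G(s_*)$. Since the minimizer is unique, (13) forces $u=v=s_*$. A strict inequality anywhere in (12) would give $v<u$. Therefore
$$x_i=s_*^{\,2-2^{1-i}},\qquad \lim d_i/g_i=x_i^{-1/2},$$
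which is (4) with $s=s_*$. These limits do not depend on the subsequence, so (c) follows. ■

*Proof of Theorem 2.2.* We first show that $c_k<k-1$ for $k\ge3$. Put $\psi(t)=t\Phi(-t/\sqrt2)$, whose maximum on $[0,\infty)$ is $C_2$. To be chosen, an index $\ell\ge2$ must beat index 1. Hence
$$F_k(z)\le\sum_{\ell=2}^k\psi(z_\ell)\le(k-1)C_2 .$$
If $k\ge3$ and $z_2>0$, the first inequality is strict, since with positive probability 2 beats 1 and loses to 3.

Suppose that $F_k\to(k-1)C_2$ along some sequence. Because $\psi(0)=\psi(\infty)=0$, the sequence has a limit point with $z_2,\dots,z_k\in(0,\infty)$. By continuity $F_k=(k-1)C_2$ there, which contradicts strictness.

It follows that at $s=1$ the terms $k=1,2$ of (3) equal $K-1$ and all others are smaller. So near $s=1$,
$$G(s)=\max\{(K-1)s,\ (K-2)s+s^{-\rho}\}.$$
At $s=1$ the right derivative is $K-1>0$ and the left derivative is $K-2-\rho$, where $0<\rho<1$. The left derivative is negative for $K=2$ and positive for $K\ge3$. Convexity in $\ln s$ completes the proof. ■

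## 4. CONCLUSION

The scheme of KM relies on normal approximation in the zone of large deviations, on sharp extrema of normal tails, on a partition of the parameter set, and on sums over elimination histories. It also imposes growth conditions on the strategy which have to be removed afterwards. None of these is needed above. The upper estimate charges the learning loss to one alternative at a time. The lower estimate obtains the sharp thresholds from one change of measure, valid for all stage lengths.

The correction is small for three alternatives but grows with their number. Using $C_k\le(2\ln k)^{1/2}$ and taking $s=((\ln K)^{1/2}/K)^{\alpha}$ in (3), we find, for fixed $r$,
$$G(s_*)=O\bigl(K^{1-\alpha}(\ln K)^{\alpha/2}\bigr)\qquad(K\to\infty),$$
in place of $K-1$. When many transmission methods or treatments are compared in parallel, the learning groups should therefore be much smaller than the balance equations (2) prescribe.
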